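# Sharp Training Thresholds for Neural Network Two-Sample Tests, In and Beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples and how much training a neural network two-sample test needs to separate two distributions on the sphere in $\mathbb R^d$ whose moments first differ at order $k$. In the neural tangent kernel (NTK) regime we find the phase diagram in sample size and training time, together with a formula for the limiting power. Short training needs $d^{k-1/2}$ samples. Longer training helps, even to the point of interpolation, and lowers the requirement to $d^{2k/3}$, up to an explicit correction of at most $1/6$ in the exponent. This is far below the $d^k$ samples needed for learning, but above the minimax rate $d^{k/2}$. For $k\ge3$, no loss function or stopping rule closes the gap within this regime. We then show that a two-layer network that leaves the kernel regime by one large gradient step attains $d^{k/2}$, with no low-dimensional structure assumed. It uses order $d$ parameters per sample, and we prove that this is necessary up to logarithms.

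## 1 Introduction

A classifier two-sample test decides whether $p=q$ by training a network to tell two datasets apart and comparing its mean outputs on held-out data [1, 2]. The user must choose a training time and a network. Khurana, Cheng and Cloninger [3] raised the problem of giving guarantees for these choices. They compare the network with its NTK over a short time, and give conditions under which the statistic crosses a level sooner under the alternative than under the null.

Their analysis has to stop early. Yet their experiments, on mixtures whose first two moments agree, show the power continuing to grow with training. This leaves three questions. How long should one train? Is the trained test as good as the best test? Does anything change outside the kernel regime? We answer all three for high-dimensional distributions that agree in their first $k-1$ moments.

### 1.1 Main Contributions

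1. We locate the detection threshold of the NTK test, with matching upper and lower exponents. The threshold is the same for every alternative of order $k$.
2. We prove that for $k\ge3$ the kernel regime loses a polynomial factor in sample size, and that gradient descent outside this regime is minimax optimal.

**Theorem 1.1 (Informal Detection Time).** *Take $n=d^a$ samples and training time $t=d^b$, and put $s=\max\{1,\min\{a,b\}\}$. The NTK test detects a difference of order $k$ when*
$$2a+s+\operatorname{dist}(s,\mathbb Z)>2k,$$
*and is powerless when the inequality is reversed.*

**Theorem 1.2 (Informal Separation of Regimes).** *Every way of training a wide network in the standard kernel regime needs at least $d^{(2k-1)/3-o(1)}$ samples. One large gradient step on a two-layer network needs only order $d^{k/2}$, and no test does better.*

The table lists the exponent of $d$ in the required sample size.

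| Procedure | $k=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|
| Learning the target with the NTK [4] | 2 | 3 | 4 | 5 | 6 |
| NTK test, short training | 3/2 | 5/2 | 7/2 | 9/2 | 11/2 |
| NTK test, best training time | 5/4 | 2 | 5/2 | 13/4 | 4 |
| Lower bound for the whole kernel regime | 1 | 2 | 5/2 | 3 | 4 |
| One large step, and the minimax rate | 1 | 3/2 | 2 | 5/2 | 3 |

### 1.2 Structure of the paper

Section 2 discusses earlier work. Section 3 defines the alternatives and the test, and Section 4 defines the training dynamics. Section 5 states the results. Appendices A–C contain their proofs, and Appendix D collects helper lemmas.

## 2 Previous Works and Our Work

### 2.1 Previous Works

**Classification and two-sample testing.** Cheng and Cloninger [2] bound the power of logit tests through approximation theory. Kim, Ramdas, Singh and Wasserman [5] prove rate optimality of linear classifiers for mean shifts. Gerber, Han and Polyanskiy [6] obtain minimax tests from specially constructed classifiers. Domingo-Enrich [7] separates learned from fixed features at the level of discriminator classes, without a training guarantee.

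**Kernel tests.** Cheng and Xie [8] relate short training to the maximum mean discrepancy (MMD) of the NTK. Yan and Zhang [9] describe which moments an MMD can detect when $n$ is polynomial in $d$. Theirs is the closest high-dimensional result, but it concerns a fixed statistic and a different data model. Spectral regularization yields minimax tests under eigenvalue decay conditions [10].

**Training in high dimension.** Ghorbani, Mei, Misiakiewicz and Montanari [4] split the kernel matrix into a low-degree part and a multiple of the identity. We use their decomposition. Ghosh, Mei and Yu [11] apply it to the risk along gradient flow. One large gradient step is known to help in learning targets that depend on few directions [12, 13].

**Size constraints.** Testing with limited memory, communication or random features is studied in [14, 15, 16]. Bubeck and Sellke [17] use isoperimetry to show that robust interpolation needs $nd$ parameters. We borrow from them the idea that concentration of the inputs supplies an extra factor $d$.

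### 2.2 Difference of Our Work from Previous Literature

For $n\ll d^k$, the results of [4, 11] say that the kernel predictor learns a vanishing part of the target. The power of the test depends on the relative size of two vanishing quantities, which those results do not determine. We compute both.

Our large step also works by a different mechanism from [12, 13]. There may be no direction to discover, and the neurons instead copy individual training points into their weights.

## 3 Notation and Background

Let $\mu$ be the uniform probability measure on $S^{d-1}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\mu)$, and $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm. The standard normal distribution function is $\Phi$.

We use standard facts about spherical harmonics [18]. Let $\Pi_j$ project onto the harmonics of degree $j$, a space of dimension $D_j\asymp d^j$. Let $Q_j$ be the Gegenbauer polynomial with $Q_j(1)=1$. Dividing an orthonormal basis by $\sqrt{D_j}$ gives a map $\varphi_j$ with
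$$\varphi_j(x)\cdot\varphi_j(z)=Q_j(x\cdot z),\qquad \int\varphi_j\varphi_j^\top d\mu=I/D_j .$$
Laplace's formula states that $Q_j(w)=\mathbb E(w+\mathrm i\sqrt{1-w^2}\,\omega_1)^j$, with $\omega$ uniform on $S^{d-2}$. For fixed $L$ and $k$ it gives
$$\sup_{j\ge L}|Q_j(w)|\lesssim |w|^L+d^{-L/2},\qquad d^{k/2}Q_k(w/\sqrt d)\to \mathrm{He}_k(w).\tag{1}$$
Here $\mathrm{He}_k$ is the monic Hermite polynomial, and the convergence is locally uniform.

Fix $k\ge2$, $\Lambda\ge2$ and $0<\varepsilon\le1/12$, and put $D=D_k$. For densities $p,q$ with respect to $\mu$, write $\rho=(p+q)/2$ and $f=(p-q)/2$.

**Definition 3.1 (Alternative of Order $k$).** The pair $(p,q)$ has order $k$ if
$$\Lambda^{-1}\le p,q\le\Lambda,\qquad \Pi_{<k}f=0,\qquad \|\Pi_kf\|\ge\varepsilon .$$

Limits are taken as $d\to\infty$ along an arbitrary sequence of such pairs. Implied constants may depend on $k,\Lambda,\varepsilon$ and on the kernel profile $\kappa$ below.

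### 3.1 Motivating Example

Let $p,q=1\pm\frac12\operatorname{sgn}(x^{(1)}x^{(2)}x^{(3)})$, where $x^{(i)}$ are coordinates. This pair has order 3. Like the mixtures in [3], the two distributions share their means and covariances. A briefly trained wide network needs $d^{5/2}$ samples to separate them. The same network trained to interpolation needs $d^2$, and the large-step network needs $d^{3/2}$.

### 3.2 Two-Sample Test

The training set consists of $n$ independent pairs $(x_i,y_i)$. The label $y_i$ is a fair sign, and $x_i$ has density $p$ if $y_i=1$ and $q$ otherwise. Thus $\mathbb E[y\,h(x)]=\langle f,h\rangle$.

Training returns a function $g$. From independent test points $x_i'\sim p$ and $z_i'\sim q$ we form
$$W_i=g(x_i')-g(z_i'),\qquad Z=\frac{\sum_{i\le n}W_i}{(\sum_{i\le n}W_i^2)^{1/2}},$$
with $0/0=0$, and reject when $|Z|>3$. This is the statistic of [3], calibrated by studentization in place of permutation.

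If $p=q$, the $W_i$ are symmetric given $g$. By Hoeffding's inequality the level is then at most $2e^{-9/2}<0.023$, however long we train. We call a test *powerless* if $Z$ converges in law to $N(0,1)$ under the alternative.

**Lemma 3.2 (Power Criterion).** *For nonconstant $g$, let $J(g)=n\langle f,g\rangle^2/\|\Pi_{\ge1}g\|^2$.*

1. *If $J(g)\to\infty$ in probability, the power tends to 1.*
2. *If $J(g)=O_P(1)$ and $n\|\Pi_{>2k}g\|^2=o_P(\|\Pi_{\ge1}g\|^2)$, then $Z-\sqrt n\,\mathbb E[W_1|g]/\mathbb E[W_1^2|g]^{1/2}$ converges in law to $N(0,1)$. The subtracted term has magnitude $\asymp\sqrt{J(g)}$.*

The proof is in Appendix D.

## 4 The Three Training Dynamics

In each case the network initially outputs zero, and the loss is $\frac1{2n}\sum_i(g(x_i)-y_i)^2$.

### 4.1 Realistic Dynamics

Under gradient flow, a network $\widehat u_t$ with tangent kernel $\widehat K_t$ satisfies
$$\partial_t\widehat u_t=-\frac1n\sum_i\widehat K_t(\cdot,x_i)\big(\widehat u_t(x_i)-y_i\big).\tag{2}$$

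### 4.2 Zero-time Auxiliary Dynamics

Let $\bar u_t$ solve (2) with the infinite-width kernel $K_0$ in place of $\widehat K_t$. Unlike the auxiliary dynamics of [3], it is trained on the sample.

**Assumption 4.1 (Kernel Condition).** $K_0(x,z)=\kappa(x\cdot z)$, where $\kappa(w)=\sum_{j\ge0}\kappa_jw^j$ does not depend on $d$, every $\kappa_j>0$, and $\kappa(1)=1$.

After normalization, this covers fully connected ReLU or tanh networks of any fixed depth with Gaussian weights and biases [19].

Write $\kappa=\sum_j\gamma_jQ_j$. The product $wQ_j(w)$ is a convex combination of $Q_{j\pm1}(w)$ whose weight on $Q_{j+1}$ tends to 1. Hence $\gamma_j\ge0$, $\sum_j\gamma_j=1$ and $\gamma_j\to\kappa_j$. The operator $K_0$ on $L^2(\mu)$ has eigenvalue $\lambda_j=\gamma_j/D_j$ in degree $j$.

Let $G=(K_0(x_i,x_l))_{i,l}$ and $g_\alpha=\sum_i\alpha_iK_0(x_i,\cdot)$. Then
$$\bar u_t=g_\alpha,\qquad \alpha=\psi_T(G)y,\qquad \psi_T(\lambda)=\int_0^Te^{-w\lambda}dw,\qquad T=t/n .\tag{3}$$
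We allow $t=\infty$, which gives the interpolant.

### 4.3 Large-step Dynamics

Let $\sigma(w)=\max\{-1,\min\{1,w\}\}$, and consider the network
$$g(x)=\sum_{j=1}^m\Big[\sigma\big(w_j^+\cdot x+d^{-1/4}\beta_j^+\big)-\sigma\big(w_j^-\cdot x+d^{-1/4}\beta_j^-\big)\Big].$$
For a constant $\delta\in(0,1)$, define $R$ by $\mu\{|x^{(1)}|<1/R\}=\delta/n$. Initialize $w_j^\pm=Ru_j$ and $\beta_j^\pm=0$, with independent $u_j\sim\mu$. Then take one full-batch gradient step of size $nR$ on all $w_j^\pm,\beta_j^\pm$.

At this initialization a neuron is saturated on all but $O(1)$ training points, and the step moves its weights along those few points.

## 5 Test Statistic Time and Power Analysis

### 5.1 Zero-time Analysis

In Sections 5.1 and 5.2, Assumption 4.1 holds and
$$\frac{\log n}{\log d}\to a\in(0,k),\qquad\frac{\log t}{\log d}\to b\in[-\infty,\infty].$$
Put $\ell=\lfloor a\rfloor$, $\gamma=\sum_{j>\ell}\gamma_j$ and $s=\max\{1,\min\{a,b\}\}$. The proofs are in Appendix A.

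**Theorem 5.1 (Detection Phase Diagram).** *Consider the test based on $\bar u_t$.*

1. *If $2a+s+\operatorname{dist}(s,\mathbb Z)<2k$, it is powerless.*
2. *If $2a+s+\operatorname{dist}(s,\mathbb Z)>2k$, $b\ge1$ and $a\notin\mathbb Z$, its power tends to 1, while $\|\bar u_t\|\to0$ in probability.*

In the second case the test succeeds although the network's test loss is asymptotically that of the zero function.

The function $s+\operatorname{dist}(s,\mathbb Z)$ is nondecreasing. Solving $3a+\operatorname{dist}(a,\mathbb Z)=2k$ therefore gives the following.

**Corollary 5.2 (Two-Thirds Law).** *Let $a_k$ equal $\frac{2k}3$, $\frac{2k}3-\frac16$ or $\frac{2k}3-\frac1{12}$ according as $k\equiv0$, $1$ or $2\pmod 3$.*

1. *If $a<a_k$, the test is powerless at every training time.*
2. *If $a>a_k$ and $a\notin\mathbb Z$, its power tends to 1 for every $t\ge n$.*
3. *If $t\le d$, it is powerless for all $a<k-\frac12$.*

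When the pooled distribution is uniform, we also obtain the constants.

**Theorem 5.3 (Exact Power).** *Suppose that $\rho=1$, $a>1$, $a\notin\mathbb Z$ and $b\ge1$. The power is $\Phi(M_t-3)+\Phi(-M_t-3)+o(1)$, where*
$$M_t=\sqrt2\,n\lambda_k\|\Pi_kf\|^2\Bigg(\sum_{j=1}^{\ell+1}D_j\lambda_j^2\,\frac{\psi_T(n\lambda_j+\gamma)^2}{\psi_T(\gamma)^2}\Bigg)^{-1/2}.$$

The ratio $\psi_T(\lambda+\gamma)/\psi_T(\gamma)$ is the average of $e^{-w\lambda}$ over $[0,T]$ with weight $e^{-w\gamma}$, so it decreases in $T$. Thus $M_t$ increases with $t$, and early stopping never improves this limiting power.

Any method that updates the linearized network by linear combinations of per-sample gradients returns some $g_\alpha$. This includes stochastic gradients and momentum, with any loss and any stopping rule.

**Theorem 5.4 (Kernel Barrier).** *Suppose that $2a+\lfloor a\rfloor+1<2k$. Then the test based on $g_\alpha$ is powerless for every choice of $\alpha\neq0$, even one that depends on both the training set and $(p,q)$.*

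The threshold here equals $a_k$ when $k\equiv0,1\pmod3$, and $\frac{2k}3-\frac13$ otherwise. It exceeds $k/2$ for every $k\ge3$.

### 5.2 Realistic Time Analysis

**Corollary 5.5 (Realistic Dynamics).** *Let $t<\infty$. Suppose that, with probability tending to 1,*
$$\sup_{t'\le t}\sup_{x,z}|\widehat K_{t'}(x,z)-K_0(x,z)|\le d^{-2k}(1+t)^{-2}.$$
*Then Theorems 5.1 and 5.3 hold for $\widehat u_t$.*

**Remark 5.6.** Polynomial width suffices for polynomial time. Take $m$ cancelling pairs of neurons with standard Gaussian weights and biases, and fixed output weights of size $\asymp m^{-1/2}$. Let the activation be nonpolynomial with bounded first and second derivatives. The parameter gradient is then bounded and $O(m^{-1/2})$-Lipschitz. As in [3], the parameters move by at most $\sqrt t$, so $\widehat K_t-\widehat K_0=O(\sqrt{t/m})$ uniformly. Symmetrization and contraction give $\sup|\widehat K_0-K_0|=O_P(\sqrt{d/m})$.

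### 5.3 Large-step Power Analysis

**Theorem 5.7 (Large-step Power).** *There is $\delta=\delta(k,\Lambda,\varepsilon)>0$ such that the test of Section 4.3 has power tending to 1 whenever*
$$m\to\infty,\qquad m\le d^{k/2},\qquad nm/d^k\to\infty .$$
*In particular, with $m=\lfloor d^{k/2}\rfloor$ it suffices that $n/d^{k/2}\to\infty$.*

The proof is in Appendix B. The next theorem shows that neither the sample size nor the network size can be substantially reduced.

Define the *capacity* $V\ge1$ of an architecture as the VC dimension of the sets $\{g>c\}$, where $g$ ranges over the functions it computes and $c\in\mathbb R$. Piecewise linear networks with $P$ parameters and $L$ layers have $V=O(PL\log P)$ [20].

**Theorem 5.8 (Optimality).**

1. *If $n=o(d^{k/2})$, every test has power at most its level plus $o(1)$ against some alternative of order $k$.*
2. *Suppose that $3\le n\le d^{k-1}\log d$ and $nV\log^4d=o(d^{k+1})$. For every architecture of capacity $V$ and every training algorithm, the test of Section 3.2 has power at most $1/9+o(1)$ against some alternative of order $k$.*

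Part 1 is a version of the classical bound for signal detection in $D$ dimensions [21]. Part 2 shows that the relation $nm\asymp d^k$ in Theorem 5.7 is optimal up to logarithms for $d\le m\le d^{k/2}$. In particular, a minimax optimal network needs capacity $nd$, up to logarithms. The proof is in Appendix C.

**Remark 5.9 (Scope).** The barrier concerns kernels whose profile is independent of $d$, as under standard initialization. It does not apply to a kernel designed for the problem, such as $Q_k$, whose MMD has the rate $d^{k/2}$. Theorem 5.7 relies on its large initialization, and we make no claim about other feature-learning schedules. We also do not treat the positive half of Theorem 5.1 at integer $a$ or at $b<1$.

## A Proofs for Zero-time and Realistic Dynamics

Let $\mathbf Q_j=(Q_j(x_i\cdot x_l))_{i,l}$ and $G_j=\gamma_j\mathbf Q_j$, so that $G=\sum_jG_j$. Put $v_i=(K_0f)(x_i)$. Since $\|K_0f\|\le\|f\|/D$, we have
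$$\langle f,g_\alpha\rangle=v^\top\alpha,\qquad |v|=O_P(\sqrt n/D),\qquad\|\Pi_jg_\alpha\|^2=\lambda_j\alpha^\top G_j\alpha .\tag{4}$$

We work on the event of Lemma D.1. There $G\succeq G_{\ell+1}\succeq cI$, and uniformly in $\alpha$,
$$\|\Pi_{>\ell}g_\alpha\|^2=(1+o(1))D_{\ell+1}\lambda_{\ell+1}^2|\alpha|^2\asymp\frac{|\alpha|^2}{d^{\ell+1}},\qquad\|\Pi_{>2k}g_\alpha\|^2\lesssim\frac{|\alpha|^2}{d^{2k+1}} .\tag{5}$$
So every $g_\alpha$ with $\alpha\ne0$ satisfies the tail condition of Lemma 3.2.

**Proof of Theorem 5.4.** By (4), (5) and Cauchy–Schwarz,
$$\sup_{\alpha\ne0}J(g_\alpha)\lesssim n|v|^2d^{\ell+1}=O_P(n^2d^{\ell+1-2k})=o_P(1).$$
Lemma 3.2 completes the proof. ∎

From now on $\alpha$ is given by (3). Put $\psi=\psi_T$, $\tau=\min\{t,n\}$ and $r=n/\tau\ge1$. For $\lambda\ge c$,
$$\psi(\lambda)\asymp\min\{T,1/\lambda\}\asymp(\lambda+r)^{-1}.\tag{6}$$

**Proof of Theorem 5.1, part 1.** By (6), $|\alpha|\lesssim\sqrt n/r$, so $\langle f,\bar u_t\rangle=O_P(\tau/D)$.

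We bound the noise from below in the single degree $j=\lfloor s+\frac12\rfloor$. This degree satisfies $1\le j<a+1$ and $s-j<\frac12$. By (4),
$$\|\Pi_j\bar u_t\|^2=y^\top By,\qquad B=\lambda_j\psi(G)G_j\psi(G).$$

Let $L=\|G_{\ge j}\|\le d^{o(1)}(1+n/d^j)$, and let $P'$ project onto the range of $G_{<j}$. By (6) and monotonicity of the matrix inverse,
$$\psi(G)\succeq c\,(G_{<j}+L+r)^{-1}\succeq c\,\frac{I-P'}{L+r}.$$
Also $\operatorname{tr}G_j=n\gamma_j$ and $\operatorname{tr}(P'G_j)\lesssim d^{j-1}L=o(n)$. Therefore
$$\operatorname{tr}(\psi(G)G_j)\gtrsim\frac n{L+r}\ge d^{-o(1)}\min\{D_j,\tau\}.$$
Cauchy–Schwarz for the trace gives
$$\operatorname{tr}B\ge\lambda_j\frac{[\operatorname{tr}(\psi(G)G_j)]^2}{\operatorname{tr}G_j}\ge d^{-o(1)}\frac{\min\{D_j,\tau\}^2}{nD_j}.$$
Since $\|B\|\lesssim\lambda_jL/r^2$,
$$\frac{\|B\|}{\operatorname{tr}B}\le d^{o(1)}\Big(\frac1n+\frac1{d^j}\Big)\max\Big\{1,\frac\tau{D_j}\Big\}^2\to0 .$$
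The limit is immediate if $\min\{a,b\}\le j$. Otherwise $a>j$, and the bound is $d^{2(s-j)-j+o(1)}$.

Condition on the inputs. The labels are independent, with some mean vector $\bar y$ and variances $pq/\rho^2\ge\Lambda^{-4}$. So $y^\top By$ has mean at least $\bar y^\top B\bar y+\Lambda^{-4}\operatorname{tr}B$. Its variance is at most
$$C(\|B\|_F^2+|B\bar y|^2)\le C\|B\|(\operatorname{tr}B+\bar y^\top B\bar y).$$
By Chebyshev's inequality, $y^\top By\gtrsim\operatorname{tr}B$ with probability tending to 1. With probability tending to 1 we then have
$$J(\bar u_t)\le d^{o(1)}\frac{n^2}{D^2}\max\Big\{D_j,\frac{\tau^2}{D_j}\Big\}\le d^{2a+s+|s-j|-2k+o(1)}\to0 .$$
Lemma 3.2 applies. ∎

**Proof of Theorem 5.1, part 2.** The hypotheses force $a>1$, so $\tau=d^{s+o(1)}$.

*Decomposition.* Let the rows of $\Psi$ be the values at the $x_i$ of an orthonormal harmonic basis of degrees at most $\ell$. Then $G_{\le\ell}=\Psi\mathsf L\Psi^\top$, where $\mathsf L$ is diagonal with entries $\lambda_j$. Let $P$ project onto the range of $\Psi$.

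Since $a>\ell$, the matrix Chernoff bound places the spectrum of $\Gamma=\Psi^\top\Psi/n$ in $[1/(2\Lambda),2\Lambda]$ with probability tending to 1. Since $\ell<k$, the vector $\Psi^\top y$ has mean zero and covariance at most $\Lambda nI$. Thus $|Py|^2=O_P(d^\ell)=o_P(n)$.

Write $G=G^\circ+\Delta$, with $G^\circ=G_{\le\ell}+\gamma I$, and put $\alpha^\circ=\psi(G^\circ)y$. Lemma D.1 gives $\|\Delta\|^2\le d^{a-\ell-1+o(1)}$. Duhamel's formula gives
$$\alpha-\alpha^\circ=-\int_0^T\psi_{T-w}(G^\circ)\,\Delta\,e^{-wG}y\,dw,\qquad\int_0^T\|e^{-wG}\|dw\lesssim\frac1r.\tag{7}$$

*Signal.* By (7), $|\alpha-\alpha^\circ|\lesssim\|\Delta\|\sqrt n/r^2$. Also $|\alpha^\circ-\psi(\gamma)y|\lesssim|Py|/r$. Hence
$$|\alpha-\psi(\gamma)y|=o_P(\sqrt n/r).\tag{8}$$
Now $v^\top y=n\langle f,K_0f\rangle+O_P(\sqrt n/D)$, and $\langle f,K_0f\rangle=\lambda_k\|\Pi_kf\|^2+O(d^{-k-1})$. With (4) and (8), this yields
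$$\langle f,\bar u_t\rangle=(1+o_P(1))\,n\psi(\gamma)\lambda_k\|\Pi_kf\|^2\asymp\tau/D .\tag{9}$$

*Noise.* For every vector $\beta$, (5) and the lower bound on $\Gamma$ give
$$\|g_\beta\|^2=|\mathsf L\Psi^\top\beta|^2+\|\Pi_{>\ell}g_\beta\|^2\lesssim\frac{|G_{\le\ell}\beta|^2}n+\frac{|\beta|^2}{d^{\ell+1}}\lesssim\frac{|G^\circ\beta|^2}n.\tag{10}$$
Because $\|G^\circ\psi_{T-w}(G^\circ)\|\le1$, (7) and (10) imply
$$\|g_{\alpha-\alpha^\circ}\|^2\lesssim\frac{\|\Delta\|^2}{r^2}\le\frac{d^{o(1)}\tau^2}{nd^{\ell+1}} .$$
The term $|\alpha^\circ|^2/d^{\ell+1}$ obeys the same final bound.

For the remaining term, (6) gives
$$|G_{\le\ell}\alpha^\circ|\lesssim|G_{\le\ell}(G_{\le\ell}+r)^{-1}y|=\frac1n\big|\Psi\big(\Gamma+(\tau\mathsf L)^{-1}\big)^{-1}\Psi^\top y\big| .$$
Put $A=(2\Lambda I+(\tau\mathsf L)^{-1})^{-1}$. Then
$$\big(\Gamma+(\tau\mathsf L)^{-1}\big)^{-1}=\big(I-A(2\Lambda I-\Gamma)\big)^{-1}A,\qquad\|A(2\Lambda I-\Gamma)\|\le1-(2\Lambda)^{-2}.$$
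So $|G_{\le\ell}\alpha^\circ|^2\lesssim|A\Psi^\top y|^2/n=O_P(\operatorname{tr}A^2)$. The entries of $A$ are $\asymp\min\{1,\tau/d^j\}$. Altogether, with probability tending to 1,
$$\|\bar u_t\|^2\le\frac{d^{o(1)}}n\sum_{j=0}^{\ell+1}d^j\min\{1,\tau/d^j\}^2\le d^{s-\operatorname{dist}(s,\mathbb Z)-a+o(1)} .$$
This tends to zero, because $s\le a$ and $a\notin\mathbb Z$. Together with (9), it gives $J(\bar u_t)\ge d^{2a+s+\operatorname{dist}(s,\mathbb Z)-2k-o(1)}\to\infty$. ∎

**Proof of Theorem 5.3.** The derivation of (7)–(10) used only $a\notin\mathbb Z$, so these relations hold here. Since $\rho=1$, we also have $\|\Gamma-I\|=o_P(1)$. We claim that
$$\|\Pi_{\ge1}\bar u_t\|^2=(1+o_P(1))\,n\sum_{j=1}^{\ell+1}D_j\lambda_j^2\psi(n\lambda_j+\gamma)^2 .\tag{11}$$
The term $j=\ell+1$ accounts for $\Pi_{>\ell}\bar u_t$, by (5), (8) and $n\lambda_{\ell+1}\to0$. It has order $n/(r^2d^{\ell+1})$.

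*Replacing $\alpha$ by $\alpha^\circ$ in low degrees.* The vector $\Psi^\top\Delta y$ is a sum over $i\ne l$ of terms $Y(x_i)\Delta_{il}y_l$, where $Y(x_i)$ is the $i$th row of $\Psi$ and $|Y|^2\asymp d^\ell$. Each term has mean square $O(1/d)$. Its mean given $(x_l,y_l)$ is zero, and its mean given $x_i$ is $Y(x_i)v_i$. The Hoeffding decomposition gives
$$\mathbb E|\Psi^\top\Delta y|^2\lesssim n^2/d+n^3d^\ell/D^2\lesssim n^2/d .$$
Thus $|P\Delta y|^2=O_P(n/d)$.

Moreover $|e^{-wG}y-e^{-w\gamma}y|\le e^{-cw}(w\|\Delta\|\sqrt n+|Py|)$. The matrix $G_{\le\ell}\psi_{T-w}(G^\circ)$ has norm at most 1 and vanishes on the kernel of $P$. So (7) gives
$$\|\Pi_{\le\ell}g_{\alpha-\alpha^\circ}\|\lesssim\frac1r\Big(\frac{|P\Delta y|}{\sqrt n}+\|\Delta\|^2+\frac{\|\Delta\||Py|}{\sqrt n}\Big)=o_P\Big(\frac1r\sqrt{\frac n{d^{\ell+1}}}\Big),$$
which is negligible in (11).

*Replacing $\Gamma$ by $I$.* As a function of $T$, the coefficient vector $\xi=\mathsf L\Psi^\top\alpha^\circ$ solves
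$$\xi'=\mathsf L\Psi^\top y-(\gamma+n\mathsf L\Gamma)\xi,\qquad\xi(0)=0.$$
With $\Gamma=I$ the solution is $\xi^*=\mathsf L\psi_T(n\mathsf L+\gamma)\Psi^\top y$, whose norm increases in $T$. Duhamel's formula on each of the $\ell+1$ blocks gives
$$\sup_{[0,T]}|\xi-\xi^*|\le(\ell+1)\|\Gamma-I\|\sup_{[0,T]}|\xi|.$$
Hence $|\xi-\xi^*|=o_P(|\xi^*|)$ at time $T$.

The degree-$j$ block of $\Psi^\top y$ has squared norm $D_j\,y^\top\mathbf Q_jy$. For $j\le\ell$, the variable $y^\top\mathbf Q_jy$ has mean $n$ and variance at most $2n^2/D_j$. The block $j=0$ contributes $O_P(1/n)$ to $|\xi^*|^2$, while the block $j=1$ contributes at least $d^{1-o(1)}/n$. This proves (11).

Finally, for $g=\bar u_t$ we have $\mathbb E[W_1|g]=2\langle f,g\rangle$ and $\mathbb E[W_1^2|g]=2\|\Pi_{\ge1}g\|^2+2\langle f,g\rangle^2$. By (9) and (11), $2J(g)=(1+o_P(1))M_t^2$. Apply Lemma 3.2 along subsequences on which $M_t$ converges in $[0,\infty]$. ∎

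**Proof of Corollary 5.5.** Let $\eta=d^{-2k}(1+t)^{-2}$ and $e=\widehat u-\bar u$. The mean squared training residual never exceeds 1. Therefore
$$\partial_te=-\frac1n\sum_iK_0(\cdot,x_i)e(x_i)+\text{a term bounded by }\eta .$$
Since $G\succeq0$, the root mean square of $e_{t'}$ on the training set is at most $\eta t'$. Since $|K_0|\le1$, it follows that $\sup|e_t|\le\eta t(1+t)$.

On the other hand, $\|G\|\le n$ gives $|\alpha|\ge(1-e^{-t})/\sqrt n$. By (5), $\|\Pi_{\ge1}\bar u_t\|\gtrsim d^{-k}\min\{1,t\}$. Hence $\sqrt n\|e_t\|=o(\|\Pi_{\ge1}\bar u_t\|)$. Such a perturbation preserves the hypotheses of Lemma 3.2, and changes its centering by $o_P(1)$ when $J=O_P(1)$. ∎

## B Proofs for Large-step Dynamics

**Proof of Theorem 5.7.** Call a sample *active* for $u$ if $|u\cdot x_i|<1/R$, and let $\mathcal I$ be the set of active indices. After the step, $g=\sum_{j\le m}h_{u_j}$, where
$$h_u(z)=\sigma\big(R(u\cdot z+S(z))\big)-\sigma\big(R(u\cdot z-S(z))\big),\qquad S(z)=\sum_{i\in\mathcal I}y_i\big(x_i\cdot z+d^{-1/2}\big).$$
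Write $h=h_u$. It is bounded by 2, vanishes if $\mathcal I=\emptyset$, and changes sign when all labels are flipped. The hypotheses give $m\le n$ eventually. They also give $\sqrt d/R\to0$, because $\delta/n\to0$.

*Step 1: a rotation-invariant reference law.* Under $\mathbb E_r$, let $u\sim\mu$, let $x_1,\dots,x_r$ be independent and uniform on the slab $\{|u\cdot x|<1/R\}$, and let the labels be independent fair signs. Given $u$, a true sample is active with probability $\pi(u)\le\Lambda\delta/n$. Thus, for a symmetric function $H$ of the active samples and of $u$,
$$\mathbb EH=\sum_{r}\mathbb E_r\Big[\omega_r(u)\prod_{i\le r}\big(\rho(x_i)+y_if(x_i)\big)H\Big],\tag{12}$$
where
$$\omega_r=\binom nr\Big(\frac\delta n\Big)^r(1-\pi(u))^{n-r}\le\frac{\delta^r}{r!},\qquad\omega_1=\delta+O(\delta^2).$$

With $r$ active samples, $h(z)$ depends on only $r+1$ projections of $z$. Lemma D.2 gives $\mathbb E_r\langle f,h\rangle^2\lesssim(r+1)^k/D$. Summing in (12),
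$$\mathbb E\big[(1+|\mathcal I|)\langle f,h\rangle^2\big]\lesssim1/D,\qquad\mathbb E\big[(1+|\mathcal I|)\|h\|^2\big]\lesssim1 .\tag{13}$$
The same bounds hold if one sample is deleted.

*Step 2: the signal.* For $r=1$, write $x=x_1$ and $h=y_1h_+$. By the bound on $\mathbb E_r\langle f,h\rangle^2$, the terms $r\ge2$ and the error in $\omega_1$ contribute $O(\delta^2d^{-k/2})$ to $\mathbb E\langle f,h\rangle$. Let $z\sim\mu$ be independent of everything else. The Funk–Hecke formula gives
$$\mathbb E\langle f,h\rangle=\delta\sum_{j\ge k}\chi_j\|\Pi_jf\|^2+O(\delta^2d^{-k/2}),\qquad\chi_j=\mathbb E_1[h_+(z)Q_j(x\cdot z)] .$$
Since $|\chi_j|\le2D_j^{-1/2}$, the degrees $j>k$ contribute $O(d^{-(k+1)/2})$.

The pair $\sqrt d\,(x\cdot z,u\cdot z)$ converges in law to independent standard normals $(N,N')$. Jointly with it, $h_+(z)$ converges to $\operatorname{sgn}(N'+N+1)-\operatorname{sgn}(N'-N-1)$. The variables $d^{k/2}Q_k(x\cdot z)$ are bounded in $L^2$. So (1) and Gaussian integration by parts give
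$$d^{k/2}\chi_k\to4\,\mathbb E[\Phi(N+1)\mathrm{He}_k(N)]=4\cdot2^{-k/2}\Phi^{(k)}(2^{-1/2}).$$
The limit is a nonzero multiple of $\mathrm{He}_{k-1}(2^{-1/2})$. It is not zero, because $\mathrm{He}_{k-1}$ is monic with integer coefficients and $2^{-1/2}$ is not an algebraic integer. Fixing $\delta$ small enough, we obtain
$$|\mathbb E\langle f,h\rangle|\gtrsim d^{-k/2}.\tag{14}$$

*Step 3: the mean function.* Since $h$ is odd in the labels, in computing $\mathbb Eh(z)$ we may replace the product in (12) by
$$\tfrac12\Big[\prod_i(\rho+y_if)(x_i)-\prod_i(\rho-y_if)(x_i)\Big].$$
This telescopes into $r$ terms. The $i$th is $y_if(x_i)$ times a factor that is at most $\Lambda^{r-1}$ and does not involve $x_i$.

Under $\mathbb E_r$, the value $h(z)$ depends on $x_i$ only through $x_i\cdot z$. We may therefore replace $f(x_i)$ by its conditional mean given $(u,z,u\cdot x_i,z\cdot x_i)$. With $\mathcal F=\sigma(u,z,u\cdot x,z\cdot x)$, summation over $r$ and Jensen's inequality give
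$$\|\mathbb Eh\|^2\lesssim\mathbb E_1\big(\mathbb E_1[f(x)|\mathcal F]\big)^2=\mathbb Ef(x)f(x')=\sum_{j\ge k}\|\Pi_jf\|^2\,\mathbb EQ_j(x\cdot x').$$
Here $x,x'$ are conditionally independent copies given $\mathcal F$. Their joint law is rotation invariant, which justifies the last equality.

The two points share their projection onto $\operatorname{span}(u,z)$, whose length is $O(d^{-1/2})$ in every fixed $L^q$ norm. Their remaining components have independent uniform directions. Thus $\mathbb E|x\cdot x'|^k\lesssim d^{-k/2}$, and (1) yields
$$\|\mathbb Eh\|^2\lesssim d^{-k/2}.\tag{15}$$

*Step 4: concentration.* Let $\mathcal T$ be either the identity on $L^2(\mu)$ or the functional $\sqrt D\langle f,\cdot\rangle$. Let $\bar h=\mathbb E_uh$, and use a superscript $(i)$ for deletion of sample $i$. We have $h=h^{(i)}$ unless $i\in\mathcal I$, and this event has $u$-probability exactly $\delta/n$. The Efron–Stein inequality, Cauchy–Schwarz and (13) give
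$$\mathbb E\|\mathcal T(\bar h-\mathbb Eh)\|^2\le\sum_i\mathbb E\|\mathcal T(\bar h-\bar h^{(i)})\|^2\le\frac{2\delta}n\Big(\mathbb E\big[|\mathcal I|\,\|\mathcal Th\|^2\big]+\Lambda\delta\,\mathbb E\|\mathcal Th^{(1)}\|^2\Big)\lesssim\frac1n .$$
Given the data, the $h_{u_j}$ are independent. Hence $\mathbb E\|\mathcal T(g-\mathbb Eg)\|^2\lesssim m+m^2/n\lesssim m$.

By (14) and $m\to\infty$, we get $|\langle f,g\rangle|\gtrsim md^{-k/2}$ with probability tending to 1. By (15) and $m\le d^{k/2}$, we get $\|g\|^2=O_P(m)$. So $1/J(g)=O_P(d^k/(nm))=o_P(1)$, and Lemma 3.2 applies. ∎

## C Proofs for the Lower Bounds

**Proof of Theorem 5.8.** Write $\varphi=\varphi_k$ and $Q=Q_k$. Let $U$ have rows $\varphi(x_i)^\top$, so that $\mathbf Q_k=UU^\top$.

*Step 1: a prior.* Draw $\theta\sim N(0,I_D)$ and put
$$F(x)=\tfrac14\big(2\Phi(\theta\cdot\varphi(x)/2)-1\big).$$
The Hermite expansion of this odd function gives $F=c_1\,\theta\cdot\varphi+F'$. Here $c_1=\frac14(5\pi/2)^{-1/2}>\frac1{12}$ and $|\mathbb EF'(x)F'(z)|\le|Q(x\cdot z)|^3$. By (1), for $j\le k$,
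$$\mathbb E\|\Pi_jF'\|^2\le D_j\iint|Q|^3|Q_j|\,d\mu\,d\mu\lesssim d^{(j-3k)/2}.$$
Consequently $\mathbb E\|\Pi_{<k}F\|^2\lesssim d^{-k-1/2}$. Since $\|\Pi_{<k}F\|_\infty^2\lesssim d^{k-1}\|\Pi_{<k}F\|^2$, the supremum norm tends to zero in probability. Also $\|\Pi_kF\|\to c_1$ in probability.

Call $\theta$ *good* if $\|\Pi_{<k}F\|_\infty\le\frac14$ and $\|\Pi_kF\|\ge\frac1{12}$. This has probability $1-o(1)$. For good $\theta$ put $f=\Pi_{\ge k}F$, and otherwise put $f=0$. Then $|f|\le\frac12$, and $p,q=1\pm f$ has order $k$ when $\theta$ is good.

Under this pair the training inputs are uniform and $\mathbb E[y|x]=f(x)$. Replacing $f$ by $F$ in the label law costs $O(n\|\Pi_{<k}F\|^2)$ in relative entropy for good $\theta$. The average total variation cost is therefore $o(1)$, and we make this replacement.

The labels can now be generated from $z^*\sim N(U\theta/2,I_n)$. With probability $\frac14$ take $y_i=\operatorname{sgn}z^*_i$, and otherwise toss a fair coin.

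*Step 2: proof of part 1.* Given the inputs, $z^*\sim N(0,I+\mathbf Q_k/4)$. Its relative entropy from $N(0,\frac54I)$ is $O(\|\mathbf Q_k-I\|_F^2)$, which has mean $O(n^2/D)$. The second law produces the null $p=q=1$.

Apply this argument to $n'$ labelled points, where $n\ll n'\ll d^{k/2}$. With probability $1-o(1)$ these supply both the training set and the test set. The null and the mixture of alternatives are thus at total variation distance $o(1)$, which proves part 1.

*Step 3: an explicit posterior.* Now assume the hypotheses of part 2, and let $X$ denote the training inputs. By Lemma D.1, the event $\mathcal E=\{\|\mathbf Q_k\|\le2\}$ has probability $1-o(1)$. On $\mathcal E$, generate $z^*$ in two stages, using independent standard normal vectors $\xi,\xi'$:
$$\zeta=\tfrac12U\theta+(I-\tfrac14\mathbf Q_k)^{1/2}\xi,\qquad z^*=\zeta+\tfrac12\mathbf Q_k^{1/2}\xi' .$$
Off $\mathcal E$, let $\zeta$ be an independent standard normal vector. Then $\zeta\sim N(0,I_n)$ is independent of $X$.

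On $\mathcal E$, the labels are conditionally independent of $\theta$ given $(X,\zeta)$, and
$$\theta\mid X,\zeta\ \sim\ N\big(\tfrac12U^\top\zeta,\ I-\tfrac14U^\top U\big).$$
Put $M(x)=\sum_i\zeta_iQ(x_i\cdot x)$ and $H(x)=\sum_iQ(x_i\cdot x)^2$. On $\mathcal E$ we have $H\le2$, and the posterior mean of $F$ is
$$\bar F=\tfrac14\Big(2\Phi\big(M/\sqrt{20-\chi(H)}\big)-1\Big).$$
Here $\chi:[0,\infty)\to[0,3]$ is any smooth 1-Lipschitz function equal to the identity on $[0,2]$. We use this formula to define $\bar F$ off $\mathcal E$ as well. Its partial derivatives in $M$ and $H$ are bounded.

For fixed $e\in L^2(\mu)$, Bessel's inequality gives $|\nabla_\theta\langle F,e\rangle|^2\lesssim\|e\|^2/D$. By the Gaussian Poincaré inequality, on $\mathcal E$,
$$\operatorname{Var}(\langle F,e\rangle\mid X,\zeta)\lesssim\|e\|^2/D .\tag{16}$$

*Step 4: concentration in the inputs.* Write $x_i=\mathsf g_i/|\mathsf g_i|$ with standard Gaussian $\mathsf g_i$. Let $\partial\bar F$ be the differential of the map $(\mathsf g_i)_i\mapsto\bar F\in L^2(\mu)$, with $\zeta$ fixed.

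The spherical differential $\partial\varphi$ satisfies
$$\|\partial\varphi\|^2=\frac{k(k+d-2)}{d-1},\qquad\mathbb E\,\partial\varphi\,\partial\varphi^\top=\frac{k(k+d-2)}DI .$$
For $\Sigma=\sum_i\partial\varphi(x_i)\partial\varphi(x_i)^\top$, the matrix Chernoff bound gives $\mathbb E\|\Sigma\|\lesssim nd/D+\log d\lesssim\log d$. By the chain rule and Cauchy–Schwarz,
$$\|\partial\bar F\|_{\rm op}^2\lesssim\max_i|\mathsf g_i|^{-2}\Big(\frac{\|\Sigma\|\max_i\zeta_i^2}D+\sum_i\int(QQ')^2(x_i\cdot x)\,d\mu(x)\Big).$$
The derivative $Q'$ is a bounded multiple of $Q_{k-1}$ in dimension $d+2$. So by (1) the last sum is $O(nd^{1-2k})$.

The radii, the directions and $\zeta$ are independent, and $\mathbb E\max_i\zeta_i^2\lesssim\log d$. With $L=\lfloor d/4\rfloor$ we have $\mathbb E\max_i|\mathsf g_i|^{-2}\le(n\mathbb E|\mathsf g_1|^{-2L})^{1/L}\lesssim1/d$. Hence
$$\mathbb E\|\partial\bar F\|_{\rm op}^2\lesssim d^{-k-1}\log^2d .$$

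Put $u=\Pi_{\ge k}\bar F$. Given $\zeta$, the mean of $\bar F$ is rotation invariant and hence constant, so $\mathbb E[u|\zeta]=0$. Let $e_1,\dots,e_N$ be fixed functions of norm at most 1. The Maurey–Pisier inequality, followed by the bound on a maximum of Gaussians, gives
$$\mathbb E\max_{i\le N}\langle u,e_i\rangle^2\lesssim d^{-k-1}\log^2d\,\log(2N).\tag{17}$$

*Step 5: the correlation a network can reach.* Let $\mathcal A$ be the class of sets $\{c<g<c'\}$, with $g$ in the architecture. It has VC dimension $O(V)$. By Haussler's theorem it has a $D^{-6}$-net in $\mu$-measure of size $e^{O(V\log d)}$.

Let $\varrho$ be the maximum of $|\langle u,\mathbf 1_A\rangle|/\mu(A)^{1/2}$ over the members of the net with positive measure. By (17), $\mathbb E\varrho^2\lesssim Vd^{-k-1}\log^3d$. Since $\varrho\le\|u\|\le1$,
$$|\langle u,\mathbf 1_A\rangle|\le\varrho\,\mu(A)^{1/2}+2D^{-3}\qquad(A\in\mathcal A).$$
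Also $\|u\|_\infty\le D$.

Call $h\ne0$ *admissible* if $\{h>w\}$ and $\{h<-w\}$ belong to $\mathcal A$ for all $w>0$. Normalize $\|h\|=1$ and put $\mu_w=\mu\{h>w\}\le w^{-2}$. Then
$$|\langle u,\max(h,0)\rangle|\le\int_0^{D^2}(\varrho\sqrt{\mu_w}+2D^{-3})\,dw+D\int_{D^2}^\infty w^{-2}dw\lesssim\varrho\sqrt{\log d}+\frac1D .$$
The last step uses Cauchy–Schwarz on $[1,D^2]$ and $\int w\mu_w\,dw\le\frac12$. The negative part is treated in the same way.

Now let an admissible $h$ be chosen from the training set and independent randomness. On $\mathcal E$, it is conditionally independent of $\theta$ given $(X,\zeta)$. Moreover $|\langle f,h\rangle|\le|\langle F,\Pi_{\ge k}h\rangle|$. Combining the last display with (16),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\langle f,h\rangle^2}{\|h\|^2}\Big]\lesssim\frac1D+\frac{V\log^4d}{d^{k+1}}=o(1/n).\tag{18}$$

*Step 6: from correlation to power.* No moment condition on $g$ is assumed, so we handle the studentization directly. Condition on $f$ and $g$. The identity $1/S=\int_0^\infty e^{-\nu S}d\nu$ gives
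$$\mathbb EZ^2\le1+n^2\int_0^\infty\big(\mathbb EW_1e^{-\nu W_1^2}\big)^2\big(\mathbb Ee^{-\nu W_1^2}\big)^{n-2}d\nu .$$
Define
$$h_{\nu,z}=(g-g(z))e^{-\nu(g-g(z))^2},\qquad B(\nu)=\iint\big(1-e^{-\nu(g(x)-g(z))^2}\big)d\mu\,d\mu .$$
Each nonzero $h_{\nu,z}$ is admissible.

A test pair has density $(1+f(x))(1-f(z))$. Its antisymmetric part is $f(x)-f(z)$, and its symmetric part is at least $\frac34$. Therefore, for $n\ge3$,
$$\mathbb EW_1e^{-\nu W_1^2}=2\int\langle f,h_{\nu,z}\rangle\,d\mu(z),\qquad\big(\mathbb Ee^{-\nu W_1^2}\big)^{n-2}\le e^{-nB(\nu)/4}.$$

Consider the measure $\|h_{\nu,z}\|^2e^{-nB(\nu)/4}\,d\nu\,d\mu(z)$. It depends only on $g$. Its mass is at most $4/n$, because $\int\|h_{\nu,z}\|^2d\mu(z)\le B'(\nu)$. If the mass is zero, then $Z=0$. Otherwise draw $(\nu,z)$ from its normalization and put $h=h_{\nu,z}$. Jensen's inequality gives
$$\mathbb E[Z^2\mid f,g]\le1+16n\,\mathbb E\big[\langle f,h\rangle^2/\|h\|^2\mid f,g\big].$$
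By (18), $\mathbb E[\mathbf 1_{\mathcal E}Z^2]\le1+o(1)$. The power averaged over the prior is thus at most $1/9+o(1)$, and the same holds for some good $\theta$. ∎

## D Helper Lemmas

**Proof of Lemma 3.2.** Condition on $g$. We have $\mathbb EW_1=2\langle f,g\rangle$, and the density bounds give $\mathbb EW_1^2\asymp\|\Pi_{\ge1}g\|^2$.

If $|Z|\le3$, then either $|\sum_iW_i-n\mathbb EW_1|\ge n|\mathbb EW_1|/2$ or $\sum_iW_i^2\ge n^2(\mathbb EW_1)^2/36$. Each event has probability $O(1/J)$, by the inequalities of Chebyshev and Markov. This proves part 1.

For part 2, removing $\Pi_{>2k}g$ changes the numerator and the denominator of $Z$ by $O_P(n\|\Pi_{>2k}g\|)=o_P(\sqrt n\|\Pi_{\ge1}g\|)$. It changes the centering by $o_P(1)$. For the polynomial that remains, hypercontractivity gives $\mathbb EW_1^4\lesssim(\mathbb EW_1^2)^2$. Also $(\mathbb EW_1)^2=o(\mathbb EW_1^2)$. Lyapunov's theorem and the law of large numbers complete the proof. ∎

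**Lemma D.1 (Gram Matrices).** *Let $0<a<k$, and draw at most $d^{a+o(1)}$ independent points from a density bounded by $\Lambda$. With probability tending to 1, uniformly in $j$,*
$$\|\mathbf Q_j\|\le d^{o(1)}(1+d^{a-j})\quad(j\ge1),\qquad\|\mathbf Q_j-I\|\le d^{(a-\lfloor a\rfloor-1)/2+o(1)}\quad(j>a).$$

*Proof.* By rejection sampling, the points are with high probability a subset of $N=d^{a+o(1)}$ uniform points. Principal submatrices have no larger norm, so it suffices to treat uniform points.

For fixed $j\le a$, apply the matrix Chernoff bound to $\sum_i\varphi_j(x_i)\varphi_j(x_i)^\top$, which has the same norm as $\mathbf Q_j$.

Outside an event of probability $d^{-10k}$, all $|x_i\cdot x_l|$ with $i\neq l$ are $O(\sqrt{\log d/d})$. For $a<j<4k$, (1) and the independent-columns bound give $\mathbb E\|\mathbf Q_j-I\|\le d^{(a-j)/2+o(1)}$. For all $j\ge4k$ at once, (1) bounds the absolute row sums of $\mathbf Q_j-I$ by $CN(\log d/d)^{2k}\le d^{-1}$. ∎

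**Lemma D.2 (Random Subspaces).** *Let $\Pi_{<k}f=0$. Let $E$ be a random subspace of dimension at most $r$ with a rotation-invariant law, and let $A_E$ be conditional expectation given the projection onto $E$. Then $\mathbb E\|A_Ef\|^2\lesssim(r/d)^k\|f\|^2$.*

*Proof.* The claim is trivial if $r\ge d-1$. Otherwise enlarge $E$ to a uniform subspace of dimension $r$.

The projection $A_E$ averages over the orthogonal maps that fix $E$ pointwise, so it commutes with each $\Pi_j$. The invariant polynomials of degree at most $j$ on the sphere are the polynomials of degree at most $j$ in $r$ coordinates. Hence $A_E\Pi_j$ has rank $\binom{j+r-1}j$.

By Schur's lemma, $\mathbb EA_E$ acts in degree $j$ as the scalar $\binom{j+r-1}j/D_j$. Since $D_j\ge\binom{j+d-2}j$, for $j\ge k$ this scalar is at most
$$\prod_{i<k}\frac{r+i}{d-1+i}\lesssim(r/d)^k.\qquad∎$$

### D.1 Concentration Inequalities

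We have used the following published results.

**Matrix Chernoff** [22, Theorem 5.1.1]. Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$. Then $\mathbb E\|Y\|\le2\|\mathbb EY\|+L\log N$. If $\lambda_{\min}(\mathbb EY)\gg L\log(2N)$, the spectrum of $Y$ lies between $(1-o_P(1))\lambda_{\min}(\mathbb EY)$ and $(1+o_P(1))\lambda_{\max}(\mathbb EY)$.

**Independent columns** [23, Theorem 5.62]. Let $G$ be the Gram matrix of $2\le n\le N$ independent unit vectors in $\mathbb R^N$, each with second moment $I/N$. Then
$$\mathbb E\|G-I\|\lesssim\Big(\log n\cdot\mathbb E\max_i\sum_{l\ne i}G_{il}^2\Big)^{1/2}.$$

**Maurey–Pisier** [24, Theorem 2.2]. For independent standard Gaussian vectors $\mathsf g,\mathsf g'$ and a smooth map $F$ into a finite-dimensional normed space,
$$\mathbb E\|F(\mathsf g)-\mathbb EF\|^2\le\tfrac{\pi^2}4\,\mathbb E\|\partial F(\mathsf g)\mathsf g'\|^2.$$
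The proof integrates along the arc $\mathsf g\sin w+\mathsf g'\cos w$. In Appendix C this arc almost surely avoids the points where some $\mathsf g_i$ vanishes, so the inequality applies there.

**Haussler's theorem** [25]. Under any probability measure, a class of sets of VC dimension $V$ has an $\eta$-net, for the measure of the symmetric difference, of size at most $e(V+1)(2e/\eta)^V$.

**Hypercontractivity** [26]. A polynomial $h$ of degree at most $L$ satisfies $\|h\|_{L^4(\mu)}\le C_L\|h\|$, with $C_L$ independent of $d$.
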